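# A sharp comparison of semidefinite hierarchies for the stability number via random subsets of quadrics

Claude

*Autonomous unpublished manuscript*

**Abstract** Gvozdenović and Laurent (Math. Program. 110:145–173, 2007) proved that Lasserre's bound of order $r+1$ for the stability number of a graph is at least as strong as the bound $\vartheta^{(r)}$ of de Klerk and Pasechnik. We show that the order $r+1$ cannot be lowered for any $r\ge1$, not even approximately. For fixed $r\ge 1$ and $\epsilon>0$ and all large $n$, we construct a graph on $n$ nodes with stability number independent of $n$, for which $\vartheta^{(r)}$ is exact while Lasserre's bound of order $r$ is at least $n^{1/(r(r+2))-\epsilon}$. For the same graphs, $r$ Lovász–Schrijver steps applied to the theta body give the stable set polytope, so the known comparison with that hierarchy is also best possible. The graphs come from sparse random subsets of an elliptic quadric over a finite field.

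**Keywords** Stability number of a graph · Semidefinite programming · Lasserre hierarchy · Copositive matrix · Polar space

**Mathematics Subject Classification** 05C69 · 90C22 · 90C27 · 51A50

## 1 Introduction

Several hierarchies of semidefinite programs lead from the theta number of a graph $G$ down to its stability number $\alpha(G)$. Lovász and Schrijver [14] iterate a lift-and-project operator $N_+$, which may be started at the theta body $\mathrm{TH}(G)$. Lasserre [12] uses moment matrices of growing order, giving bounds $\mathrm{las}^{(r)}(G)$. De Klerk and Pasechnik [7] approximate the copositive cone by sums of squares, giving bounds $\vartheta^{(r)}(G)$. Their conjecture that $\vartheta^{(\alpha(G)-1)}(G)=\alpha(G)$ was proved for $\alpha(G)\le 8$ by Gvozdenović and Laurent [10], and recently in general by Baek and Vargas [2].

Up to a shift of the index, Lasserre's hierarchy is the strongest of the three. By [10, Theorem 4],

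$$\mathrm{las}^{(r+1)}(G)\le\vartheta^{(r)}(G),\tag{1}$$

and Lasserre's relaxation of order $r+1$ is contained in $N_+^r(\mathrm{TH}(G))$ (see [11,13]). These comparisons look wasteful. The program for $\mathrm{las}^{(r+1)}(G)$ has a variable for every set of at most $2r+2$ nodes, whereas the proofs only use sets of at most $r+2$ nodes. A count of degrees thus suggests that an order close to $r/2$ might suffice in (1).

We show that not even order $r$ suffices. For every $r\ge1$ there are graphs of constant stability number on which $\vartheta^{(r)}$ and $N_+^r(\mathrm{TH}(\cdot))$ are exact, while $\mathrm{las}^{(r)}$ grows like a power of the number $n$ of nodes. In particular, a program with $O(n^{r+2})$ variables can be exact where Lasserre's program with about $n^{2r}$ variables is off by a polynomial factor.

The case $r=1$ follows from earlier work. The complements of Alon's triangle-free graphs [1] have stability number 2, so that $\vartheta^{(1)}$ is exact by [7], and their eigenvalues give $\mathrm{las}^{(1)}=\Omega(n^{1/3})$. For $r\ge2$ we know of no earlier graph with $\mathrm{las}^{(r)}(G)>\vartheta^{(r)}(G)$. The examples from coding theory in [10] separate the hierarchies in the opposite direction. The lower bounds for dense random graphs [8,15] hold at every fixed order, whereas we need a gap that closes in one prescribed step.

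Our construction starts from a quadric whose maximal singular subspaces have dimension $r+1$. The nodes are randomly chosen points, and two nodes are adjacent when they are not orthogonal. Fixing $r$ independent, pairwise orthogonal points leaves a perfect graph, which is what the hierarchies of [7] and [14] exploit. For the lower bound we take the distribution of the stable set cut out by a random maximal singular subspace. We discard its moments on degenerate sets and multiply the moments of degree $k$ by $\tau^k$, for a large $\tau$. The main work is to show that the moment matrix of order $r$ remains positive semidefinite. Random subsets of polar spaces have been used before to avoid large orthogonal sets, by Conlon and Ferber [6] and by Bamberg et al. [3].

Section 2 introduces the bounds and the graphs and states the results. The lower bound is proved in Sect. 3 and the upper bound in Sect. 4. They are combined in Sect. 5. Section 6 shows that a polynomial gap survives the addition of Sherali–Adams inequalities, and lists two open questions.

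**Some notation** For a graph $G=(V,E)$, $A_G$ is the adjacency matrix and $P_{\rm stab}(G)$ is the stable set polytope. In matrix expressions, $I$ and $J$ are the identity and all-ones matrices. The $e_v$ are unit vectors, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\mathcal P_r(V)$ for the family of subsets of $V$ with at most $r$ elements, and set $S+v:=S\cup\{v\}$, $x^S:=\prod_{v\in S}x_v$ and $x(S):=\sum_{v\in S}x_v$.

## 2 The bounds and the graphs

### 2.1 The bounds of Lasserre

For $r\ge1$ and $y\in\mathbb R^{\mathcal P_{2r}(V)}$, let $M_r(y):=(y_{I\cup J})_{I,J\in\mathcal P_r(V)}$. As in [10],

$$\mathrm{las}^{(r)}(G):=\max\sum_{v\in V}y_v\quad\text{s.t.}\quad M_r(y)\succeq0,\ \ y_\emptyset=1,\ \ y_{uv}=0\ (uv\in E),\ \ y_I\ge0\ (|I|=r+1).\tag{2}$$

Let $\mathrm{las}_+^{(r)}(G)$ be the value obtained when all entries of $y$ are required to be nonnegative. Then $\alpha(G)\le\mathrm{las}_+^{(r)}(G)\le\mathrm{las}^{(r)}(G)$.

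### 2.2 The bounds of de Klerk and Pasechnik

The bound $\vartheta^{(r)}(G)$ is the least $t$ for which the form

$$x(V)^r\,x^{\mathrm T}\big(t(I+A_G)-J\big)x\tag{3}$$

becomes a sum of squares when each $x_v$ is replaced by $x_v^2$.

Let $\mathcal H$ be the convex cone generated by the monomials and by the products of a monomial with the square of a linear form. The bound $\nu^{(r)}(G)$ of Peña, Vera and Zuluaga [17] is the least $t$ for which (3) belongs to $\mathcal H$. Thus

$$\alpha(G)\le\vartheta^{(r)}(G)\le\nu^{(r)}(G).$$

We write $f\sqsubseteq g$ if $g-f\in\mathcal H$. This relation is preserved under multiplication by a polynomial with nonnegative coefficients.

### 2.3 The relaxations of Lovász and Schrijver

Call a matrix $Y\succeq0$, indexed by $\{0\}\cup V$, a *lift* of $x\in\mathbb R^V$ if $Y_{00}=1$ and $Y_{0v}=Y_{vv}=x_v$ for all $v$. The theta body $\mathrm{TH}(G)$ consists of the vectors having a lift with $Y_{uv}=0$ for $uv\in E$. Its elements satisfy $x_u+x_v\le1$ for $uv\in E$, and it equals $P_{\rm stab}(G)$ when $G$ is perfect [9].

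For a compact convex set $K\subseteq[0,1]^V$, the set $N_+(K)$ consists of the vectors having a lift $Y$ for which all $Ye_v$ and $Y(e_0-e_v)$ lie in the cone generated by $\{1\}\times K$. The iterates $N_+^r(\mathrm{TH}(G))$, $r\ge0$, form a decreasing sequence of sets containing $P_{\rm stab}(G)$. Let $\mathrm{ls}^{(r)}(G)$ be the maximum of $x(V)$ over $N_+^r(\mathrm{TH}(G))$. By [11, Sect. 3],

$$\mathrm{las}^{(r+1)}(G)\le\mathrm{ls}^{(r)}(G).\tag{4}$$

### 2.4 Graphs on an elliptic quadric

Fix $r\ge1$, set $d:=r+1$, and let $q$ be an odd prime. Equip $\mathbb F_q^{2d+2}$ with a nondegenerate quadratic form of Witt index $d$. A subspace is *singular* if the form vanishes identically on it. The singular subspaces of dimension 1 are the *points*, and those of the maximum dimension $d$ are the *generators*. Let $\Omega$ be the set of points, and put $[k]:=(q^k-1)/(q-1)$. We use three standard facts (see [4, Sect. 9.4], in particular Theorem 9.4.3).

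**(F1)** A set of points is pairwise orthogonal if and only if it is contained in a generator.

**(F2)** A singular subspace of dimension $u$ lies in exactly $\prod_{i=1}^{d-u}(q^{i+1}+1)$ generators.

**(F3)** Let $W$ be a singular subspace of dimension $d-k$, with $k\ge1$. Join two generators containing $W$ if their intersection has dimension $d-1$. The resulting graph, the dual polar graph of $W^\perp/W$, is connected and regular. Its distinct eigenvalues are $q^2[k-j]-[j]$ for $j=0,\dots,k$.

For $P\subseteq\Omega$, let $G_P$ be the graph on $P$ in which two points are adjacent if they are not orthogonal. By (F1), its stable sets are the subsets of $P$ contained in a generator.

A *frame* is a linearly independent set of pairwise orthogonal points, so it has at most $d$ elements. A set of points is *generic* if all its subsets with at most $d$ elements are frames. Subsets of generic sets are generic, and a generic set $S$ spans a singular subspace of dimension $\min(|S|,d)$.

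### 2.5 The main results

**Theorem 1** *For every integer $r\ge1$ and every $\epsilon>0$ there is an integer $t$ such that, for all sufficiently large $n$, some graph $G$ on $n$ nodes satisfies*

(i) $\vartheta^{(r)}(G)=\nu^{(r)}(G)=\alpha(G)=t$,

(ii) $N_+^r(\mathrm{TH}(G))=P_{\rm stab}(G)$,

(iii) $\mathrm{las}^{(r)}(G)\ge\mathrm{las}_+^{(r)}(G)\ge n^{\frac1{r(r+2)}-\epsilon}$.

**Corollary 1** *For integers $r\ge1$ and $k\ge0$, the following assertions are equivalent.*

(a) $r\ge k+1$.

(b) *$\mathrm{las}^{(r)}(G)\le\vartheta^{(k)}(G)$ for all graphs $G$.*

(c) *There is a function $F$ such that $\mathrm{las}^{(r)}(G)\le F(\vartheta^{(k)}(G))$ for all graphs $G$.*

(d) *Every graph with $\vartheta^{(k)}(G)=\alpha(G)$ has $\mathrm{las}^{(r)}(G)=\alpha(G)$.*

*The same holds with $\nu^{(k)}$ or $\mathrm{ls}^{(k)}$ in place of $\vartheta^{(k)}$.*

Indeed, (a) implies (b) by (1) and (4), and (b) implies (c) and (d). If $k\ge r$, the graphs of Theorem 1, with $\epsilon$ small, violate both (c) and (d).

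Theorem 1 rests on two results about the graphs $G_P$, where the quadric has Witt index $r+1$ as above.

**Theorem 2** *Let $r\ge1$ and $0<\delta\le1/r$. For every sufficiently large prime $q$ there is a set $P\subseteq\Omega$ with*

$$|P|\le q^{r+2},\qquad\alpha(G_P)\le\frac{(r+1)(r+4)}{2\delta},\qquad\mathrm{las}_+^{(r)}(G_P)\ge\tfrac12\,q^{1/r-\delta}.$$

**Theorem 3** *For every nonempty $P\subseteq\Omega$, we have $\nu^{(r)}(G_P)\le(r+1)^3\alpha(G_P)$.*

## 3 Proof of Theorem 2

Throughout this section $r$ and $\delta$ are fixed and $q\to\infty$. The constants $C_1,C_2,\dots$ depend only on $r$. Let $h:=[d]$ be the number of points of a generator, and set

$$\lambda:=q^{-\delta},\qquad\rho:=\lambda/h,\qquad\tau:=q^{1/r},\qquad\kappa:=\lambda\tau\ge1.$$

We form $P$ by selecting each point of $\Omega$ independently with probability $\rho$.

### 3.1 Defining the moment vector

For $S\subseteq\Omega$, let $\pi(S)$ be the probability that a uniformly random generator contains $S$. If $S$ spans a singular subspace of dimension $k$, then by (F2) this probability depends only on $k$, and we call it $p_k$. We have $p_0=1$ and

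$$\frac{p_{k+1}}{p_k}=\frac1{q^{d-k+1}+1}\le q^{-2}\qquad(0\le k\le r).\tag{5}$$

Since each generator has $h$ points,

$$\sum_{v\in\Omega}\pi(S+v)=h\,\pi(S).\tag{6}$$

For $S\in\mathcal P_{2r}(P)$ define

$$y_S:=\begin{cases}\tau^{|S|}\pi(S)&\text{if }S\text{ is generic},\\0&\text{otherwise.}\end{cases}\tag{7}$$

As in the solutions for random graphs in [8,15], the nonzero entries depend only on $|S|$. Clearly $y\ge0$, $y_\emptyset=1$, and $y$ vanishes on the edges of $G_P$.

**Lemma 1** *With probability $1-o(1)$ the following hold.*

(i) *$|P|\le q^{r+2}$ and $\sum_{v\in P}y_v\ge\kappa/2$.*

(ii) $\alpha(G_P)\le d(d+3)/(2\delta)$.

(iii) *$\sum_{v\in P\setminus U}y_{U+v}\le2\kappa\,y_U$ for every frame $U\subseteq P$ with $|U|<r$.*

*Proof* (i) By (5) and (6), $|P|$ has mean $\lambda/p_1=\lambda(q^{r+2}+1)$. With probability $1-o(1)$ it is within a factor 2 of its mean. Moreover, $\sum_vy_v=\tau p_1|P|$.

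(ii) This is the union bound of [3, Sect. 5.1]. There are at most $2^dq^{d(d+3)/2}$ generators. Each contains $m$ or more points of $P$ with probability at most $(h\rho)^m=q^{-\delta m}$. Take for $m$ the least integer exceeding $d(d+3)/(2\delta)$.

(iii) Let $U\subseteq\Omega$ be a frame of size $u<r$. By (6), at most $hp_u/p_{u+1}$ points extend $U$ to a frame of size $u+1$. The expected number of these in $P$ is at most $\lambda p_u/p_{u+1}$, a quantity which is at least $q$ by (5). By Chernoff's inequality, the number exceeds $2\lambda p_u/p_{u+1}$ with probability at most $e^{-q/3}$. There are $q^{O(1)}$ frames, and each extension has $y_{U+v}/y_U=\tau p_{u+1}/p_u$. □

It remains to show that $M_r(y)\succeq0$ with probability $1-o(1)$. We will compare $y_{I\cup J}$ with $y_Iy_J/y_{I\cap J}$. The difference is first bounded on the whole quadric, and the bound is then transferred to $P$.

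### 3.2 Correlations on the quadric

Fix a frame $U\subseteq\Omega$ of size $u$ and integers $a,b\ge1$ with

$$u+a\le r,\qquad u+b\le r.\tag{8}$$

Let $L$ be a uniformly random generator containing $U$. Given $L$, let $\xi_1,\xi_2,\dots$ be independent uniformly random points of $L$. For a tuple $v\in\Omega^k$ put

$$\mu(v):=\Pr[(\xi_1,\dots,\xi_k)=v]=h^{-k}\,\pi(U\cup v)/p_u,\tag{9}$$

where $U\cup v$ is the union of $U$ with the set of entries of $v$.

**Lemma 2** *Let $\xi:=(\xi_1,\dots,\xi_a)$. Every function $\varphi:\Omega^a\to\mathbb R$ satisfies*

$$\operatorname{Var}\big(\mathbb E[\varphi(\xi)\mid L]\big)\le\frac2q\,\mathbb E[\varphi(\xi)^2].$$

*Proof* Given $L$ and $\xi$, choose $H$ uniformly among the hyperplanes of $L$ containing $U\cup\xi$. Such hyperplanes exist by (8), and their number depends only on $\xi$. Hence, for fixed $\xi$ and $H$, the triple $(L,\xi,H)$ has the same probability for all generators $L\supseteq H$. So $L$ and $\xi$ are independent given $H$, and

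$$\mathbb E[\varphi(\xi)\mid L]=\mathbb E[\psi(H)\mid L],\qquad\text{where }\psi(H):=\mathbb E[\varphi(\xi)\mid H].$$

Note that $\mathbb E[\psi(H)^2]\le\mathbb E[\varphi(\xi)^2]$.

Put $k:=d-u$. The linear automorphisms of $L$ fixing the span of $U$ preserve the law of $\xi$ given $L$. They act transitively on the $[k]$ hyperplanes of $L$ containing $U$. Thus $H$ is uniform among these hyperplanes given $L$, and $L$ is uniform among the $q^2+1$ generators through $H$ given $H$.

Let $R$ be the operator $\psi\mapsto\mathbb E[\psi(H)\mid L]$ between the two $L^2$ spaces. Then $RR^*$ is the transition matrix of the walk from a generator to a hyperplane and back to a generator. That is,

$$RR^*=\frac{A+[k]I}{(q^2+1)[k]},$$

where $A$ is the adjacency matrix of the graph in (F3). On functions of mean zero, its eigenvalues are at most

$$\frac{q^2[k-1]-1+[k]}{(q^2+1)[k]}=\frac{(q+1)\,q[k-1]}{(q^2+1)[k]}\le\frac2q.$$

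For $g:=R\psi-\mathbb E[R\psi]$ we get $\langle g,g\rangle=\langle R^*g,\psi\rangle\le\big(\tfrac2q\langle g,g\rangle\langle\psi,\psi\rangle\big)^{1/2}$, and the lemma follows. □

Call a tuple $v$ *admissible* if its entries are distinct, lie outside $U$, and $U\cup v$ is generic. Let $\chi(v,w)$ be 1 if the concatenation $(v,w)$ is admissible and 0 otherwise. Define the matrix $T=T_{U,a,b}$, with rows indexed by $\Omega^a$ and columns by $\Omega^b$, by

$$T(v,w):=\frac{\chi(v,w)\mu(v,w)-\mu(v)\mu(w)}{\sqrt{\mu(v)\mu(w)}}\tag{10}$$

if $v$ and $w$ are both admissible, and $T(v,w):=0$ otherwise.

A position in such a matrix has $a+b$ coordinates in $\Omega$. A *slice of order $j$* is obtained by prescribing the values of $j$ coordinates and replacing all entries in other positions by zero. The slice of order 0 is the matrix itself.

**Lemma 3** *Set $\sigma:=(2+r4^r)\lambda^{-r/2}q^{-1}$. For $0\le j\le a+b$, every slice of $T$ of order $j$ has norm at most $\sigma\rho^{j/2}$.*

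*Proof* We restrict all matrices to admissible rows and columns. The Cauchy–Schwarz inequality gives the following form of Schur's test. If $\omega\ge0$ satisfies $\sum_w\omega(v,w)\le\beta\mu(v)$ for all $v$ and $\sum_v\omega(v,w)\le\beta'\mu(w)$ for all $w$, then

$$\Big\|\Big(\omega(v,w)/\sqrt{\mu(v)\mu(w)}\Big)_{v,w}\Big\|\le\sqrt{\beta\beta'}.\tag{11}$$

Consider first $j=0$. Write $T=T'-T''$, where $T'$ is given by (10) with $\chi$ replaced by 1. For vectors $f,g$, put $\varphi:=f/\sqrt\mu$ and $\varphi':=g/\sqrt\mu$ on admissible tuples, and let both vanish elsewhere. Then $f^{\mathrm T}T'g$ is the covariance of $\varphi(\xi_1,\dots,\xi_a)$ and $\varphi'(\xi_{a+1},\dots,\xi_{a+b})$. These variables have second moments $\|f\|^2$ and $\|g\|^2$. They are independent given $L$, so their covariance equals that of their conditional expectations given $L$. Lemma 2, applied for $a$ and for $b$, gives $\|T'\|\le2/q$.

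The matrix $T''$ has the form in (11) with $\omega=(1-\chi)\mu$. Let $S\subseteq L$ be generic with $|S|<2r$. Any point of $L$ that is not in the span of at most $d-1$ elements of $S$ extends $S$ to a larger generic set. There are at most $4^r$ such spans, and each has at most $[d-1]\le h/q$ points. Adding the random points one at a time, we see that (11) applies with $\beta=\beta'=r4^r/q$. Hence $\|T\|\le(2+r4^r)/q\le\sigma$.

Now prescribe $j_1$ row coordinates and $j_2$ column coordinates, with $j=j_1+j_2\ge1$. Put $\eta_0:=1$ and $\eta_i:=h^{-i}q^{-2}$ for $i\ge1$. Let $\omega$ be the restriction to the slice of either $\chi(v,w)\mu(v,w)$ or $\mu(v)\mu(w)$. We claim that

$$\sum_w\omega(v,w)\le\eta_{j_2}\,\mu(v).$$

This is clear if $j_2=0$. Otherwise, let $w'$ be the tuple of prescribed column values. For the first choice of $\omega$, the sum vanishes unless $(v,w')$ is admissible, and it is then at most $\mu(v,w')$. Since $u+a\le d-1$, the generic set $U\cup v\cup w'$ spans a strictly larger subspace than $U\cup v$. So (5) and (9) give $\mu(v,w')\le\eta_{j_2}\mu(v)$. For the second choice, the sum vanishes unless $w'$ is admissible. It is then at most $\mu(v)\mu(w')\le\eta_{j_2}\mu(v)$, again by (5) and (9). This proves the claim.

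The column sums are bounded in the same way, so by (11) the slice has norm at most $2\sqrt{\eta_{j_1}\eta_{j_2}}$. For $1\le i\le r$ we have $\eta_i\le\rho^i\lambda^{-r}q^{-2}$, and $\lambda^{-r}q^{-2}\le1$. Therefore $\eta_{j_1}\eta_{j_2}\le\rho^j\lambda^{-r}q^{-2}$, as required. □

### 3.3 Restricting to the random set $P$

Let $T[P]$ be obtained from $T$ by keeping the entries whose $a+b$ coordinates are distinct elements of $P$, and replacing all others by zero. To bound its norm, we iterate a row-sampling estimate of the kind used by Rudelson and Vershynin [18], after a standard decoupling by a random partition.

We need the following consequence of the matrix Chernoff inequality [20, Theorem 1.1]. Let $X_i$ be independent random positive semidefinite matrices of order $D$, with $\|X_i\|\le\Lambda$ and $\|\sum_i\mathbb EX_i\|\le\Lambda$. Then, for $\ell\ge6$,

$$\Pr\Big[\big\|\textstyle\sum_iX_i\big\|>\ell\Lambda\Big]\le D(e/\ell)^\ell\le D\,2^{-\ell}.\tag{12}$$

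**Lemma 4** *Let $k:=a+b$, $N:=|\Omega|$ and $\ell\ge6$. Then*

$$\Pr\big[\|T[P]\|>2k^k\sigma(\ell\rho)^{k/2}\big]\le k(N+1)^{2k}\rho^{-k/2}\,2^{-\ell}.$$

*Proof* Fix a coloring $c:\Omega\to\{1,\dots,k\}$. For $0\le i\le k$, let $T_i^c$ keep those entries of $T$ whose coordinates have colors $1,\dots,k$, in this order, and whose first $i$ coordinates lie in $P$. Consider the event

$\mathcal E_i$: for all $j$, every slice of $T_i^c$ that prescribes $j$ of the last $k-i$ coordinates, and no others, has norm at most $\sigma\rho^{j/2}(\ell\rho)^{i/2}$.

Replacing rows or columns by zero does not increase the norm, so $\mathcal E_0$ holds by Lemma 3.

Condition on the points of $P$ with colors less than $i$. They determine $T_{i-1}^c$, and we suppose that $\mathcal E_{i-1}$ holds. Let $B$ be a slice of $T_{i-1}^c$ prescribing $j$ of the last $k-i$ coordinates, and let $B'$ be the corresponding slice of $T_i^c$. After transposing if necessary, coordinate $i$ is a row coordinate. For a point $v$ of color $i$, let $B_v$ be the slice of $B$ in which this coordinate equals $v$. The matrices $B_v$ have disjoint sets of nonzero rows, so

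$$B^{\mathrm T}B=\sum_vB_v^{\mathrm T}B_v,\qquad B'^{\mathrm T}B'=\sum_{v\in P}B_v^{\mathrm T}B_v.$$

Put $\Lambda:=\sigma^2\rho^{j+1}(\ell\rho)^{i-1}$. By $\mathcal E_{i-1}$ we have $\|B_v\|^2\le\Lambda$ and $\rho\|B\|^2\le\Lambda$. The points of color $i$ are still selected independently. Hence (12) gives $\|B'\|^2\le\ell\Lambda=\sigma^2\rho^j(\ell\rho)^i$, except with probability at most $N^k2^{-\ell}$. There are at most $(N+1)^k$ slices and $k$ steps. So $\mathcal E_k$ fails with probability at most $k(N+1)^{2k}2^{-\ell}$.

Now choose $c$ uniformly at random. Then $T[P]=k^k\,\mathbb E_c[T_k^c]$. Let $\beta(P)$ be the fraction of colorings for which $\mathcal E_k$ fails. Since $\|T_k^c\|\le\sigma$ always holds,

$$\|T[P]\|\le k^k\sigma\big((\ell\rho)^{k/2}+\beta(P)\big).$$

The lemma follows by applying Markov's inequality to the event $\beta(P)>\rho^{k/2}$. □

From now on let $\ell:=(\log q)^2$. The numbers $N$ and $1/\rho$, and the number of triples $(U,a,b)$, are all $q^{O(1)}$. Thus, with probability $1-o(1)$,

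$$\|T_{U,a,b}[P]\|\le C_1\,\sigma\ell^r\rho^{(a+b)/2}\quad\text{for all }(U,a,b)\text{ satisfying (8)}.\tag{13}$$

### 3.4 The matrix $M_r(y)$ is positive semidefinite

Fix a set $P$ satisfying (13) and the assertions of Lemma 1. Let $\mathcal F$ be the family of frames in $\mathcal P_r(P)$. It is closed under taking subsets, and all rows of $M_r(y)$ indexed outside $\mathcal F$ are zero. For $I,J\in\mathcal F$ put

$$M_{IJ}:=\frac{y_{I\cup J}}{\sqrt{y_Iy_J}},\qquad M^0_{IJ}:=\frac{\sqrt{y_Iy_J}}{y_{I\cap J}}.$$

It suffices to show that $M\succeq0$. For $g\in\mathbb R^{\mathcal F}$, set $\|g\|_\kappa^2:=\sum_I\kappa^{|I|}g_I^2$.

**Lemma 5** *For large $q$ and all $g\in\mathbb R^{\mathcal F}$, we have $\|g\|_\kappa^2\le C_2\,\kappa^r\,g^{\mathrm T}M^0g$.*

*Proof* For $0\le u\le r$ put $z_u:=\tau^up_u$ and $c_u:=\sum_{j=0}^u(-1)^{u-j}\binom uj/z_j$. Binomial inversion gives $1/y_{I\cap J}=\sum_{U\subseteq I\cap J}c_{|U|}$. By (5), $z_{j+1}\le z_j/q$, so $c_u\ge(1-2^r/q)/z_u\ge1/(2z_u)$.

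In what follows, all sets range over $\mathcal F$. With $\gamma_U:=\sum_{I\supseteq U}\sqrt{y_I/y_U}\,g_I$, we obtain

$$g^{\mathrm T}M^0g=\sum_Uc_{|U|}\,y_U\,\gamma_U^2\ge\tfrac12\|\gamma\|^2.\tag{14}$$

Möbius inversion gives $g_U=\sum_{I\supseteq U}(-1)^{|I\setminus U|}\sqrt{y_I/y_U}\,\gamma_I$. Iterating Lemma 1(iii) gives $\sum_{I\supseteq U}y_I/y_U\le(r+1)(2\kappa)^{r-|U|}$. Hence, by Cauchy–Schwarz,

$$\kappa^{|U|}g_U^2\le(r+1)(2\kappa)^r\sum_{I\supseteq U}\gamma_I^2.$$

Summing over $U$ yields $\|g\|_\kappa^2\le(r+1)(4\kappa)^r\|\gamma\|^2$. Now use (14). □

**Lemma 6** *For all $g\in\mathbb R^{\mathcal F}$, we have $|g^{\mathrm T}(M-M^0)g|\le C_3\,\sigma\ell^r\|g\|_\kappa^2$.*

*Proof* If one of $I,J$ contains the other, then $M_{IJ}=M^0_{IJ}$. Otherwise let $U:=I\cap J$, and let $v\in P^a$ and $w\in P^b$ be any orderings of $I\setminus U$ and $J\setminus U$. Then (8) holds, and (7), (9) and (10) give

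$$M_{IJ}-M^0_{IJ}=(\tau h)^{(a+b)/2}\,T_{U,a,b}(v,w),\qquad\text{where }\tau h=\kappa/\rho.$$

For $U\in\mathcal F$, define $g_{U,a}\in\mathbb R^{\Omega^a}$ by $g_{U,a}(v):=g_{U\cup v}$ if $v\in P^a$ is admissible, and by zero otherwise. The matrix $T_{U,a,b}[P]$ vanishes wherever $v$ and $w$ share a point. Therefore

$$g^{\mathrm T}(M-M^0)g=\sum_{u,a,b}\frac{(\kappa/\rho)^{(a+b)/2}}{a!\,b!}\sum_{U\in\mathcal F,\ |U|=u}g_{U,a}^{\mathrm T}\,T_{U,a,b}[P]\,g_{U,b},\tag{15}$$

where the outer sum is over the at most $r^3$ triples with $a,b\ge1$ that satisfy (8). Since $\kappa\ge1$,

$$\sum_{|U|=u}\|g_{U,a}\|^2\le r!\sum_{|I|=u+a}g_I^2\le r!\,\kappa^{-a}\|g\|_\kappa^2.$$

By (13) and Cauchy–Schwarz, each term of the outer sum in (15) has absolute value at most $r!\,C_1\sigma\ell^r\|g\|_\kappa^2$. □

Lemmas 5 and 6 imply $M\succeq0$ as soon as $C_2C_3\,\sigma\ell^r\kappa^r\le1$. This holds for large $q$, because $\kappa^r=\lambda^rq$ and thus

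$$\sigma\ell^r\kappa^r=(2+r4^r)(\log q)^{2r}q^{-\delta r/2}\longrightarrow0.$$

So $y$ is a nonnegative feasible solution of (2) for $G_P$. Together with Lemma 1(i) and (ii), this proves Theorem 2. □

## 4 Proof of Theorem 3

The proof adapts the double counting of Moon and Moser [16], which also underlies the certificate of Baek and Vargas [2, Lemma 2.2]. We sum over frames instead of stable sets. This creates an extra term, but the recursion then stops after $r$ steps, whatever the stability number is.

Put $m:=\alpha(G_P)$, $s:=x(P)$ and $f:=x^{\mathrm T}(I+A_{G_P})x$. Let $\mathcal F_k$ be the family of frames of size $k$ in $P$. For $S\in\mathcal F_k$, let $W_S:=\{v\in P\mid S+v\in\mathcal F_{k+1}\}$. Define

$$a_k:=k!\sum_{S\in\mathcal F_k}x^S,\qquad D_k:=sa_k-a_{k+1}.$$

Then

$$a_{k+1}=k!\sum_{S\in\mathcal F_k}x^Sx(W_S),\qquad D_k=k!\sum_{S\in\mathcal F_k}x^Sx(P\setminus W_S).\tag{16}$$

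Moreover, $a_1=s$, $D_1=f$ and $a_{r+2}=0$.

**Lemma 7** *For $1\le k\le r$, we have $\frac k{k+1}D_{k+1}\sqsubseteq sD_k+m\,s^kf$.*

*Proof* Expand $b_k:=k!\sum_{S\in\mathcal F_k}x^Sx(W_S)^2$ as a sum over triples $(S,v,w)$ with $v,w\in W_S$. There are three kinds of triples.

- $S+v+w\in\mathcal F_{k+2}$. These triples contribute exactly $a_{k+2}$.

- $v$ and $w$ are adjacent. Then $v$ is the only neighbor of $w$ in $S':=S+v$. So the pair $(S',w)$ determines the triple, and $w\notin W_{S'}$. By (16), the contribution is coefficientwise at most $D_{k+1}/(k+1)$.

- $S+v$ and $S+w$ have the same span. For fixed $S$ this is an equivalence relation on $W_S$. Each class $C$ is a stable set, so $|C|\le m$ and $x(C)^2\sqsubseteq m\sum_{v\in C}x_v^2$. The contribution is therefore $\sqsubseteq m\,a_k\sum_{v\in P}x_v^2\sqsubseteq m\,s^kf$.

Consequently,

$$0\sqsubseteq k!\sum_{S\in\mathcal F_k}x^S\big(s-x(W_S)\big)^2=s^2a_k-2sa_{k+1}+b_k\sqsubseteq sD_k-D_{k+1}+\frac{D_{k+1}}{k+1}+m\,s^kf.\qquad\square$$

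We claim that $D_k\sqsubseteq mk^2s^{k-1}f$ for $1\le k\le r+1$. This is true for $k=1$. The induction step follows from Lemma 7, since $\frac{k+1}k(k^2+1)\le(k+1)^2$. As $a_{r+2}=0$, a telescoping sum now gives

$$s^{r+2}=\sum_{k=1}^{r+1}s^{r+1-k}D_k\sqsubseteq(r+1)^3m\,s^rf.$$

Hence

$$s^r(tf-s^2)\in\mathcal H\quad\text{for all }t\ge(r+1)^3\alpha(G_P),\tag{17}$$

which proves Theorem 3. □

## 5 Proof of Theorem 1

Set $\delta:=\min(\epsilon,1/r)$ and $t:=\lceil(r+1)^4(r+4)/(2\delta)\rceil$. For large $n$, Bertrand's postulate gives a prime $q$ with

$$\tfrac12(n/2)^{1/(r+2)}\le q\le(n/2)^{1/(r+2)}.$$

Let $P$ be the set constructed in Sect. 3. Then $|P|\le n/2$ and $t\ge(r+1)^3\alpha(G_P)$.

Take a set $Z$ of $n-|P|$ new nodes, forming a disjoint union of $t$ nonempty cliques $Z_1,\dots,Z_t$. The graph $G$ consists of $G_P$, these cliques, and all edges between $P$ and $Z$. It has $n$ nodes and $\alpha(G)=t$.

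### 5.1 Assertions (i) and (iii)

Extending the vector (7) by zeros shows that $\mathrm{las}_+^{(r)}(G)\ge\frac12q^{1/r-\delta}$. Since $\delta/(r+2)<\epsilon$, this gives (iii) for large $n$.

For (i), put $s_1:=x(P)$, $s_2:=x(Z)$ and $s:=s_1+s_2$, and let $f$ be the quadratic form of $I+A_{G_P}$. Then

$$x^{\mathrm T}\big(t(I+A_G)-J\big)x=(tf-s_1^2)+\sum_{i<j}\big(x(Z_i)-x(Z_j)\big)^2+2(t-1)s_1s_2.$$

By (17), $s_1^r(tf-s_1^2)\in\mathcal H$. Also $(s^r-s_1^r)f$ has nonnegative coefficients, and

$$(s^r-s_1^r)s_1^2=s_1s_2\sum_{j=0}^{r-1}s^js_1^{r-j}\sqsubseteq r\,s_1s_2s^r.$$

It follows that

$$s^r\,x^{\mathrm T}\big(t(I+A_G)-J\big)x\sqsupseteq(2t-2-r)\,s_1s_2s^r\sqsupseteq0.$$

Thus $\nu^{(r)}(G)\le t=\alpha(G)$, which proves (i).

### 5.2 Assertion (ii)

Assertion (ii) is the case $j=r$, $S=\emptyset$ of the next lemma. Its induction step is the contraction argument of Lovász and Schrijver [14].

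**Lemma 8** *Let $0\le j\le r$ and let $S\subseteq P$ be a frame of size $r-j$. If $x\in N_+^j(\mathrm{TH}(G))$ and $x_u=1$ for all $u\in S$, then $x\in P_{\rm stab}(G)$.*

*Proof* We use the fact that a vector of $\mathrm{TH}(G)$ whose support induces a perfect graph belongs to $P_{\rm stab}(G)$.

Let $X$ be the support of $x$. Let $X_0$ consist of the points of $X\cap P$ in the span of $S$, and put $X_1:=X\setminus X_0$. No node of $X$ has a neighbor in $S$. Hence, if $S\ne\emptyset$, then $X$ consists of points of $P$ orthogonal to $S$, and the nodes of $X_0$ are isolated in $G[X]$. If $S=\emptyset$, then $X_0=\emptyset$.

Suppose $j=0$. Each point of $X_1$ spans a generator together with $S$. By (F1), two such points are orthogonal exactly when they give the same generator. So $G[X_1]$ is complete multipartite, $G[X]$ is perfect, and $x\in P_{\rm stab}(G)$.

Suppose $j\ge1$, and let $Y$ be a lift certifying that $x\in N_+^j(\mathrm{TH}(G))$. For $v\in X_1$ write $Ye_v=x_v\,(1,x^{(v)})$, where $x^{(v)}\in N_+^{j-1}(\mathrm{TH}(G))$. For $u\in S$ we have $(e_0-e_u)^{\mathrm T}Y(e_0-e_u)=0$, and thus $Ye_u=Ye_0$. Therefore $x^{(v)}$ equals 1 on $S+v$.

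If $v\in P$, then $S+v$ is a frame of size $r-j+1$, and $x^{(v)}\in P_{\rm stab}(G)$ by induction. If $v\in Z$, then $x^{(v)}$ is supported on the perfect graph $G[Z]$, and again $x^{(v)}\in P_{\rm stab}(G)$.

Let $c\ge0$ be a weight vector supported on $X_1$, and let $\beta$ be the maximum weight of a stable set. Since $Y\succeq0$,

$$(c^{\mathrm T}x)^2\le\sum_{u,v\in X_1}c_uc_vY_{uv}=\sum_{v\in X_1}c_vx_v\,c^{\mathrm T}x^{(v)}\le\beta\,c^{\mathrm T}x.$$

Hence $c^{\mathrm T}x\le\beta$. Together with nonnegativity, these inequalities describe $P_{\rm stab}(G[X_1])$, so this polytope contains the restriction of $x$ to $X_1$. The nodes of $X_0$ are isolated in $G[X]$, and so $x\in P_{\rm stab}(G)$. □

This completes the proof of Theorem 1.

## 6 Concluding remarks

### 6.1 Adding Sherali–Adams inequalities

For $r\ge2$, the vector (7) is not monotone: if $S+v$ is a generic set of size $r+2$ and $v\notin S$, then $y_{S+v}=\tau y_S>y_S$. One might therefore hope to save a level in (1) by adding linear inequalities to (2). For $k\ge2r$, let $\mathrm{las}^{(r,k)}(G)$ be the value of (2) when $y$ is indexed by $\mathcal P_k(V)$ and must also satisfy the inequalities of Sherali and Adams [19],

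$$\sum_{S\subseteq S'\subseteq W}(-1)^{|S'\setminus S|}\,y_{S'}\ge0\qquad(S\subseteq W\subseteq V,\ |W|\le k).\tag{18}$$

They say that, on any $k$ nodes, $y$ comes from a probability distribution on stable sets. A polynomial gap remains.

**Proposition 1** *Let $r\ge1$, $k\ge2r$ and $\epsilon>0$ be fixed. There are an integer $t$ and graphs $G'$ with an arbitrarily large number $n'$ of nodes such that*

$$\vartheta^{(r)}(G')=\alpha(G')=t\qquad\text{and}\qquad\mathrm{las}^{(r,k)}(G')\ge(n')^{\frac1{(r+1)^2}-\epsilon}.$$

*Proof* Let $G=(V,E)$ and $y$ be as in Sect. 5, with $y_S:=0$ for $|S|>2r$. Put $B:=\lceil2^k\tau\rceil$. Form $G'$ by replacing each node of $G$ by a clique of $B$ copies, where copies of adjacent nodes are adjacent. Then $\alpha(G')=t$. The form (3) for $G'$ arises from that for $G$ by substituting for each variable the sum of its copies. This substitution preserves $\mathcal H$ (compare [10, Lemma 15]), so $\vartheta^{(r)}(G')=t$.

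Choose one copy of each node independently and uniformly, place $y$ on the chosen copies, and extend it by zeros. The result is feasible for (2), and hence so is its expectation $y'$, with the same objective value. If $S$ consists of copies of distinct nodes forming the set $\bar S\subseteq V$, then $y'_S=B^{-|S|}y_{\bar S}$. Otherwise $y'_S=0$.

By (7), adding a node to a set multiplies its $y$-value by at most $\tau$. Thus $y'_{S'}\le2^{-k}y'_S$ whenever $S\subsetneq S'$, which implies (18). Finally, $n'=Bn=O(q^{(r+1)^2/r})$, and the objective value is at least $\frac12q^{1/r-\delta}$. The bound follows because $r\delta/(r+1)^2<\epsilon$. □

### 6.2 Two open questions

Corollary 1 determines exactly which orders of Lasserre's hierarchy refine $\vartheta^{(r)}$, but we do not claim that the exponent $1/(r(r+2))$ is optimal. For $r=1$ it agrees with the exponent $1/3$ of Alon's graphs. In that case our quadric is a generalized quadrangle, a structure that Conlon [5] also used to construct pseudorandom triangle-free graphs. Must the best exponent in Theorem 1 tend to zero as $r$ grows?

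We have also made no attempt to minimize the stability number $t$. For a given $r\ge2$, what is the least stability number of a graph with $\mathrm{las}^{(r)}(G)>\vartheta^{(r)}(G)$?
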